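# Lower Bounds on Weak Identification for Perceptron-like Learning Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmitt showed that Perceptron-like learning rules need exponentially many corrections to reach error $1/(n+2)$ on Boolean threshold functions with $n$ inputs. We show that on randomly presented examples they can fail to beat a coin toss. There are a target and a distribution for which, with overwhelming probability, each of the first $2^{\Omega(n)}$ hypotheses has error $1/2\pm2^{-\Omega(n)}$. This holds for fresh examples and for repeated draws from a sample of size at least $n^2$, and a superpolynomial bound holds for every sample size. For fresh examples we also show that the error can be $1/2\pm2^{-\Omega(n/\log n)}$ after any given number of corrections up to $n^n2^{-O(n)}$. This number is optimal up to the factor $2^{O(n)}$. The size of the weights cannot explain these results, since small weights always suffice for an inverse polynomial advantage.

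## 1 Introduction

The Perceptron rule converges on every Boolean threshold function, but it may take very long to do so. [Schmitt, 1996] asked whether it becomes efficient when less than exact identification is required. His first theorem gives a negative answer for PAC identification. The proof demands an error so small that the hypothesis must coincide with a target that has large weights.

One may still hope that the rule quickly learns *something*. The least one can ask for is a hypothesis that beats random guessing by an inverse polynomial amount. This is weak learning in the sense of [Kearns and Valiant, 1994], and boosting would turn it into PAC learning [Schapire, 1990]. Large weights are no obstacle here. For every target and distribution there is a weak hypothesis with small weights, and a teacher who selects the examples can lead the rule to one in polynomial time.

We show that the rule need not find such a hypothesis when the examples come in random order. Our first theorem concerns a sample that is used repeatedly, as in Schmitt's model. It rules out weak identification in polynomial time for every sample size and every way of selecting one of the hypotheses produced.

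Our second theorem determines how long the failure can last on fresh examples. The advantage over guessing can still be negligible after $n^n2^{-O(n)}$ corrections, although no run makes more than $(n+1)^{n+3}$. In the worst case, therefore, the first signs of learning take about as long as exact identification.

The proofs follow the motion of the weight vector. We hide the label by adding it to a subset sum of other inputs. A hypothesis can see through this mask only if its weights satisfy an arithmetic condition that we call resonance. The corrections keep the weights too small for resonance at low frequencies and too random for resonance at high frequencies.

Section 2 fixes the notation and discusses earlier work. Section 3 constructs the distribution, and Sections 4 and 5 prove the two theorems. Section 6 lists what remains open.

## 2 Preliminaries

We append a constant component 1 to each input vector. A weight vector $v\in\mathbb R^{n+1}$ then represents the *Boolean threshold function* that is 1 exactly when $v\cdot x\ge0$. For a target $f$ we write $\chi=2f(x)-1$. The *advantage* of a hypothesis $g$ under a distribution $P$ is $1/2-P[f(x)\ne g(x)]$. Logarithms are binary. We write $|u|$ for the Euclidean length of a vector, and $\|u\|$ for the Euclidean distance of a number or vector from the nearest integer point.

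A *Perceptron-like learning rule* adds a fixed positive multiple of $\chi x$ to $v$ whenever $x$ is misclassified. As in [Schmitt, 1996], it starts from the zero vector. The multiple then has no effect on the hypotheses, and we take it to be 1. Let $v_t$ be the vector after $t$ corrections. A misclassified example has $\chi\,v\cdot x=-|v\cdot x|$, so

$$|v_{t+1}|^2\le|v_t|^2+|x|^2.\tag{1}$$

Suppose further that $\chi\,w\cdot x=1/2$ and $v=\tau w+u$ with $u\perp w$. After the correction, the squared distance from the line $\mathbb Rw$ is at most

$$|u+\chi x|^2=|u|^2-2|v\cdot x|-\tau+|x|^2.\tag{2}$$

The rule is *trained on* a distribution $Q$ if the examples are drawn independently from $Q$. For a sample of $p$ independent examples from $P$, *random order* means training on the empirical distribution of the sample. *On-line* training means $Q=P$, and we regard it as the case $p=\infty$.

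No run makes more than $(n+1)^{n+3}$ corrections [Maass, 1994, Theorem 8.2]. Exact identification can require about as many, because weights of size $n^{n/2}2^{-O(n)}$ can be necessary [Håstad, 1994; Alon and Vu, 1997]. For PAC identification, [Schmitt, 1996, Theorem 1] gives an exponential lower bound at error $1/(n+2)$; see also [Schmitt, 1998] and [Diakonikolas and Servedio, 2009, Proposition 44]. [Servedio, 2002] shows that the rule is not an efficient PAC learner even under the uniform distribution, and that Winnow is not one under arbitrary distributions. These results concern small errors. So does the lower bound of [Diakonikolas *et al.*, 2026] for the multiclass Perceptron on Gaussian examples.

On the positive side, the rule is efficient under the uniform distribution on a sphere [Baum, 1990]. A modified rule yields weak hypotheses after outliers have been removed and the data rescaled [Blum *et al.*, 1998]. The following consequence of known results shows that a lower bound for weak identification has to use the order of the examples.

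**Proposition 1** *For every Boolean threshold function and every distribution, some sequence of $n^{O(1)}$ corrections leads to advantage at least $n^{-O(1)}$.*

**Proof.** By [Goldmann *et al.*, 1992], the target is the majority of an odd number $r=n^{O(1)}$ of threshold functions with integer weights of size $n^{O(1)}$. By averaging, one of them agrees with the target with probability at least $1/2+1/(2r)$. Present only examples on which the two agree. These are separable with inverse polynomial margin, so all are classified correctly after polynomially many corrections [Novikoff, 1962]. $\square$

## 3 Masked labels

The construction has a size parameter $m$ and three positive constants $\eta,\delta,\kappa$. They are chosen in this order, each sufficiently small, and $m$ is then taken sufficiently large. A constant is *absolute* if it depends on none of these. Put

$$W=2^{\lfloor\kappa m\rfloor},\qquad R=W^{1/8},\qquad \ell=2\lfloor\eta m\rfloor.$$

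**Lemma 1** *Let $B$ be an integer random variable with point probabilities $\pi(b)$. Let $0<|\theta|\le1/2$, $0<\zeta\le1/4$, and $j=\lceil\zeta/|\theta|\rceil$. For every real $\varphi$,*

$$\Pr\big[\|\theta B+\varphi\|\ge\zeta/2\big]\ge\tfrac12\sum_b\min\{\pi(b),\pi(b+j)\}.$$

**Proof.** We have $\zeta\le j|\theta|\le1/2$. Hence each pair $\{b,b+j\}$ contains a value for which the event occurs. Each integer belongs to two pairs. $\square$

**Lemma 2** *There is a vector $w\in\{W/2+1,\dots,W\}^m$ such that, for all real $\lambda,\varphi$ with $\|\lambda\|\ge1/(2W)$, at least $m/8$ indices satisfy $\|\lambda w_i+\varphi\|\ge1/64$. With $c_0=1/200$, it satisfies*

$$\|\lambda w\|\ge c_0\sqrt m\,\min\{1,W\|\lambda\|\}\quad\text{for all }\lambda.\tag{3}$$

**Proof.** Choose the $w_i$ independently and uniformly. Fix $\varphi$ and $\lambda$ with $1/(2W)\le|\lambda|\le1/2$. Lemma 1 with $\zeta=1/16$ has $j\le W/8$, so $\|\lambda w_i+\varphi\|\ge1/32$ with probability at least $1/4$. By Chernoff's bound, at least $m/8$ indices have this property, except with probability $e^{-m/32}$.

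Take a union bound over a net of $O(W^4)$ pairs $(\lambda,\varphi)$ modulo 1 with mesh $W^{-2}$. Moving to a net point changes $\lambda w_i+\varphi$ by at most $2/W\le1/64$. This proves the first claim, and (3) for $\|\lambda\|\ge1/(2W)$. For smaller $\|\lambda\|$ we have $\|\lambda w_i\|=\|\lambda\|w_i$. $\square$

Fix such a $w$. Let $a\in\{0,1\}^m$ and $y\in\{0,1\}$ be uniform and independent. The sum $Z=w\cdot a$ has standard deviation $\sigma=|w|/2$, which lies between $W\sqrt m/4$ and $W\sqrt m/2$. Choose $N=2^k$ with $10\sigma\le N<20\sigma$, and put

$$z_0=\lfloor\mathbb EZ\rfloor-N/2,\qquad s=Z-z_0-y.$$

By Chebyshev's inequality, the event $\mathcal W=\{0\le s<N\}$ has probability at least $15/16$.

**Definition 1** *The distribution $P_0$ draws $(a,y)$ conditioned on $\mathcal W$. The example $x$ consists of $a$, the $k$ binary digits of $s$, and $m+1$ ones, including the appended component. Its label is $y$.*

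An example has at most $3m$ components. Let $w^*$ have the weights $w$ on $a$, the weights $-1,-2,\dots,-N/2$ on the digits of $s$, and the weight $-(z_0+1/2)/(m+1)$ on each constant component. Then $w^*\cdot x=y-1/2$, so the labels come from a Boolean threshold function. Since $\mathbb EZ\le\sigma\sqrt m$, we have $W\le|w^*|\le N$.

Write $v_A$ for the weights of $v$ on $a$, and $d(v)$ for the distance of $v$ from $\mathbb Rw^*$. Call $v$ *short* if it is an integer vector, has equal weights on the constant components, and satisfies $|v|\le R$. The next lemma says that short vectors often make large errors.

**Lemma 3** *There is an absolute constant $0<q\le1/4$ such that, for every short $v$,*

$$P_0\big[\,v\text{ misclassifies }x\text{ and }|v\cdot x|\ge q\,d(v)\,\big]\ge2q.$$

**Proof.** We begin with two estimates for uniform $a$. For a unit vector $b\perp w$ put

$$\pi(z)=\Pr[Z=z],\qquad \pi_b(z)=\mathbb E\Big[1_{Z=z}\sum_jb_j(2a_j-1)\Big].$$

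We claim that, uniformly in $z$ and $b$ as $m\to\infty$,

$$\sigma\pi(z)=\frac{e^{-(z-\mathbb EZ)^2/(2\sigma^2)}}{\sqrt{2\pi}}+o(1),\qquad \sigma\pi_b(z)=o(1).\tag{4}$$

The two Fourier transforms, centered at $\mathbb EZ$, are

$$\psi(\lambda)=\prod_j\cos(\pi\lambda w_j),\qquad \psi_b(\lambda)=i\sum_jb_j\sin(\pi\lambda w_j)\prod_{l\ne j}\cos(\pi\lambda w_l).$$

Let $\Phi=\sum_j\sin^2(\pi\lambda w_j)\ge4\|\lambda w\|^2$. Their absolute values are at most $e^{-\Phi/2}$ and $\sqrt\Phi\,e^{-(\Phi-1)/2}$, so both are $O(e^{-\|\lambda w\|^2})$. By (3), the range $1/W<|\lambda|\le1/2$ contributes $O(e^{-c_0^2m})=o(1/\sigma)$ to the inversion integrals.

On the remaining range substitute $\lambda=\tau/\sigma$. Both transforms are $O(e^{-4c_0^2\tau^2})$ there. For fixed $\tau$ we have $\lambda w_j=O(m^{-1/2})$. Thus $\psi(\lambda)\to e^{-2\pi^2\tau^2}$, and $b\perp w$ gives

$$\psi_b(\lambda)=i\psi(\lambda)\sum_jb_j\big(\tan(\pi\lambda w_j)-\pi\lambda w_j\big)=O(1/m).$$

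Dominated convergence proves (4). In particular, every pair $(s,y)$ has $P_0$-probability $\Theta(1/N)$, with absolute constants. The probabilities of $(s,0)$ and $(s,1)$ differ by $o(1/N)$.

The zero vector misclassifies all negative examples, so let $v\ne0$. Put $\alpha=v_A\cdot w/|w|^2$ and $u=v-\alpha w^*$. Then $u_A\perp w$ and $|\alpha|\le1/2$. Write

$$u\cdot x=X+G(s),\qquad X=\sum_{j\le m}u_j(a_j-1/2),\qquad \nu^2=|u_A|^2+\frac1N\sum_sG(s)^2,$$

where $G$ is affine in the digits of $s$.

Let $u_B$ be the weights of $u$ on these digits, and $u_0$ its common weight on the constants. For uniform $s$, the mean $\bar G$ of $G$ is $(m+1)u_0$ plus half the sum of the entries of $u_A$ and $u_B$. The mean of $G^2$ is $\bar G^2+|u_B|^2/4$. Hence $\sqrt{m+1}\,|u_0|\le|\bar G|+|u_A|+|u_B|$, and $|u|=O(\nu)$.

Now consider $Y=\chi\,u\cdot x$ under $P_0$. For uniform $a$ we have $\mathbb EX^4\le3(\mathbb EX^2)^2$. By Cauchy–Schwarz, the complement of $\mathcal W$ carries at most a fraction $\sqrt{3/16}$ of the second moment. So under $P_0$ we have $\mathbb EX^2+\mathbb EG^2=\Theta(\nu^2)$.

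Summing (4) over $s$ and $y$ gives $\mathbb E[XG]=o(\nu^2)$ and $\mathbb EY=o(\nu)$. The marginals of $a$ and $s$ have bounded densities with respect to the uniform distributions, so Khintchine's inequality gives $\mathbb EY^4=O(\nu^4)$. Thus $\mathbb EY^2=\Theta(\nu^2)$, and Hölder's inequality yields $\mathbb E|Y|=\Omega(\nu)$. The negative part of $Y$ therefore has mean $\Omega(\nu)$. By the Paley–Zygmund inequality, $P_0[Y\le-c|u|]\ge c$ for an absolute $c>0$.

Finally, $\chi\,v\cdot x=Y+\alpha/2$. Since $v_A$ is integral, (3) gives $|u|\ge\|\alpha w\|\ge c_0\sqrt m\,|\alpha|$. This also shows $u\ne0$. With probability at least $c$ we thus have $\chi\,v\cdot x\le-c|u|/2<0$. As $|u|\ge d(v)$, the lemma follows. $\square$

By (1), the vectors $v_t$ with $t\le R$ are short for any sequence of examples from $P_0$. Lemma 3 therefore already contains Schmitt's theorem on PAC identification, for every order of the examples. To bring the error close to $1/2$ we need a finer property.

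**Definition 2** *A vector $u\in\mathbb Z^m$* resonates at *$\theta\in[-1/2,1/2]$ if $|u|\le R$ and $\|\theta u+\lambda w\|\le\delta\sqrt m$ for some $\lambda$ with $\|\lambda\|\ge W^{-1/2}$. It is* resonant *if it resonates at some $\theta$.*

**Lemma 4** *If $v$ is short and $v_A$ is not resonant, then the advantage of $v$ under $P_0$ is at most $W^{-1/8}$ in absolute value.*

**Proof.** Let $\pi(h,z)$ be the distribution of $(v_A\cdot a,\,w\cdot a)$ for uniform $a$. The prediction depends only on $h=v_A\cdot a$ and $s$. The triple $(h,s,y)$ has probability $\pi(h,z_0+s+y)/(2\Pr[\mathcal W])$. So the absolute advantage is at most

$$L=\sum_{h,z}|\pi(h,z+1)-\pi(h,z)|.$$

This sum has $O(m^2RW)$ nonzero terms. Cauchy–Schwarz and Parseval's identity give

$$L^2\le O(m^2RW)\iint_{[-1/2,1/2]^2}\sin^2(\pi\lambda)\prod_{j\le m}\cos^2\big(\pi(\theta v_j+\lambda w_j)\big)\,d\theta\,d\lambda.$$

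The range $|\lambda|<W^{-1/2}$ contributes $O(W^{-3/2})$ to the integral. Elsewhere the product is at most $\exp(-4\|\theta v_A+\lambda w\|^2)\le e^{-4\delta^2m}\le W^{-3/2}$. Hence $L=O(mW^{-3/16})\le W^{-1/8}$. $\square$

Put $K=32/q^2$ and $\theta_0=c_0/(2K\sqrt m)$. Call $\theta$ a *low frequency* if $|\theta|<\theta_0$, and a *high frequency* otherwise.

**Lemma 5** *There is an absolute constant $c_1>0$ for which the following hold.*

*(i) If $v$ is short and $d(v)\le Km$, then $v_A$ resonates at no low frequency.*

*(ii) Let $u$ have independent components, each an integer constant plus a binomial variable with parameters $\ell/2$ and $1/2$. Then $u$ resonates at some high frequency with probability at most $e^{-c_1m}$.*

*(iii) Let $u$ have independent, identically distributed integer components. Then $u$ is resonant with probability at most $e^{-c_1m}$.*

**Proof.** (i) Write $v=\tau w^*+u$ with $u\perp w^*$. Then $|\tau|\le R/W$, so $\|\lambda\|\ge W^{-1/2}$ implies $\|\lambda+\theta\tau\|\ge1/W$. By (3),

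$$\|\theta v_A+\lambda w\|\ge\|(\lambda+\theta\tau)w\|-|\theta u_A|\ge c_0\sqrt m-\theta_0Km=c_0\sqrt m/2>\delta\sqrt m.$$

(ii) Fix a high frequency $\theta$ and some $\lambda$. Apply Lemma 1 with $\zeta=\theta_0\sqrt{\ell/2}\,/2$, which is bounded below in terms of $\eta$ alone. Here $j\le\sqrt{\ell/2}$. By the de Moivre–Laplace theorem, the lower bound in Lemma 1 is at least an absolute constant $c>0$.

Except with probability $e^{-cm/8}$, at least $cm/2$ components therefore satisfy $\|\theta u_i+\lambda w_i\|\ge\zeta/2$. For small $\delta$ this gives $\|\theta u+\lambda w\|>2\delta\sqrt m$. Take a union bound over a net of $O(W^4)$ admissible pairs $(\theta,\lambda)$ with mesh $W^{-2}$. If $|u|\le R$, moving to a net point changes $\theta u+\lambda w$ by at most $(R+W\sqrt m)/W^2\le\delta\sqrt m$.

(iii) Fix $\theta$ and $\lambda$ with $\|\lambda\|\ge W^{-1/2}$. Call $i$ *heavy* if $\|\theta u_i+\lambda w_i\|<1/128$ with probability greater than $1/2$. The components have the same distribution. For heavy $i$ and $j$, some value thus satisfies both inequalities, and $\|\lambda w_i-\lambda w_j\|<1/64$. By Lemma 2, at least $m/8$ indices are not heavy. Chernoff's bound and the net argument now apply as in (ii). $\square$

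Hiding a bit with a random subset sum is an idea from cryptography [Impagliazzo and Naor, 1996]. Weights whose multiples stay away from integer points were used by [Sherstov, 2013; 2019] to construct threshold functions that are hard to approximate by polynomials.

## 4 Weak PAC identification

We relax Schmitt's criterion in accuracy and confidence, and we credit the rule with the best hypothesis it encounters.

**Definition 3** *A learning rule* weakly PAC identifies *the Boolean threshold functions* in polynomial time *if there are polynomials $p_1,p_2,p_3$ such that the following holds for all $n$, all targets, and all distributions. When a sample of size $p_1(n)$ is presented in random order, then with probability at least $1/p_3(n)$ some hypothesis produced within $p_2(n)$ corrections has advantage at least $1/p_3(n)$.*

Lemma 3 provides a restoring force on the weight vector, much as in the Perceptron cycling theorem for non-separable data [Block and Levin, 1970]. We quantify it by a drift argument in the manner of [Hajek, 1982].

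**Lemma 6** *Let $A\ge1$ and $0<h,r\le1$. Let $\Delta_0=0,\Delta_1,\dots$ be a nonnegative process such that, conditionally on the past:*

*(i) $\Delta_{t+1}^2\le\Delta_t^2+A$, except on an event of probability at most $(r/10)e^{-\sqrt A/h}$ on which $\Delta_{t+1}\le\Delta_t+\sqrt A$;*

*(ii) $\Delta_{t+1}^2\le\Delta_t^2+A-h\Delta_t$ with probability at least $r$.*

*Put $\Delta^*=4A/(rh)$. Then $\Pr[\Delta_t\ge2\Delta^*]\le(20/r)e^{-\Delta^*}$ for every $t$.*

**Proof.** Suppose that $\Delta_t\ge\Delta^*$. Outside the exceptional event the increment is at most $rh/8$, and in case (ii) it is at most $rh/8-h/2$. The conditional expectation of $e^{(\Delta_{t+1}-\Delta_t)/h}$ is therefore at most

$$e^{r/8}(1-r+re^{-1/2})+r/10\le e^{-r/4}+r/10\le1-r/10.$$

If $\Delta_t<\Delta^*$, the conditional expectation of $e^{\Delta_{t+1}/h}$ is at most $2e^{\Delta^*/h}$. Induction gives $\mathbb Ee^{\Delta_t/h}\le(20/r)e^{\Delta^*/h}$. Now apply Markov's inequality. $\square$

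With Section 5 in mind, we allow inputs beyond those of Definition 1. The original components form the *core*, and $v^\circ$ denotes the core part of $v$. An example is *plain* if its core and label come from the support of $P_0$ and its other inputs are 0. Put

$$\rho=W^{-1/16},\qquad\beta=(q/2)^\ell.$$

For independent examples from a distribution $Q$, let $S_t$ be the sum of the first $t$ vectors $\chi a$.

**Definition 4** *A distribution $Q$ on labeled examples, all having ones in the $m+1$ constant components, is* hard *if:*

*(a) an example is plain with probability at least $1-\rho$;*

*(b) for each short $v$, with probability at least $q$ the example is plain, is misclassified by $v$, and satisfies $|v\cdot x|\ge q\,d(v)$;*

*(c) for each $t\le\ell$, the vector $S_t$ is resonant with probability at most $\beta$;*

*(d) for each $u\in\mathbb Z^m$ with $|u|\le R$, the vector $u+S_\ell$ resonates at some high frequency with probability at most $\beta$.*

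We choose $\eta$ so small that

$$2^\ell e^{-c_1m}\le\beta^2/2\qquad\text{and}\qquad2^\ell(2\eta)^{\ell/4}\le\beta^2/2.\tag{5}$$

Then $P_0$ is hard. Property (b) follows from Lemma 3. For (c) and (d), note that $(a,y)$ has density at most 2 with respect to the uniform distribution. Passing to uniform pairs thus costs a factor of at most $2^\ell$. Condition on the labels, and for (d) also on the first $\ell/2$ summands. Parts (iii) and (ii) of Lemma 5 then apply.

**Lemma 7** *Let the rule be trained on a hard distribution $Q$, and let $\mathcal E_t$ be the event that $v_0^\circ,\dots,v_t^\circ$ are short. For every $t$,*

$$\Pr[\mathcal E_t\text{ holds and }(v_t)_A\text{ is resonant}]\le2^{1-\ell}.$$

**Proof.** While the core is short, the probability of a mistake is at least $q$. The next correction then occurs almost surely. Its example has the distribution $Q$ conditioned on a mistake, which has density at most $1/q$ with respect to $Q$.

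For $t\le\ell$, property (c) bounds the probability in question by $q^{-t}\beta\le2^{-\ell}$. For $t>\ell$, condition on the first $t-\ell$ corrections. By (d), the probability of $\mathcal E_t$ together with resonance at a high frequency is at most $q^{-\ell}\beta=2^{-\ell}$.

It remains to treat low frequencies. Put $\Delta_{j+1}=d(v_{j+1}^\circ)$ on $\mathcal E_j$, and $\Delta_{j+1}=0$ otherwise. On $\mathcal E_j$, equation (2) with $|\tau|\le1$ shows that a correction on a plain example gives

$$\Delta_{j+1}^2\le\Delta_j^2-2|v_j\cdot x|+4m.$$

Other corrections have total probability at most $\rho/q=2^{-\Omega(m)}$ and increase the distance by at most $\sqrt{4m}$. By (b), Lemma 6 applies with $A=4m$ and $h=r=q$. Its hypotheses are trivial outside $\mathcal E_j$. Here $2\Delta^*=Km$, so $\Pr[\Delta_t\ge Km]\le2^{-\ell}$. Lemma 5(i) completes the proof. $\square$

**Theorem 1** *There is a constant $c>0$ with the following property. Let $n$ be sufficiently large, let $p\in\{1,2,\dots,\infty\}$, and put*

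$$\mu=\min\{n,\max\{\sqrt p,\,n^{1/3}\}\}.$$

*There are a Boolean threshold function on $n$ inputs and a distribution such that, when a Perceptron-like rule is given a sample of size $p$ in random order, the following holds with probability at least $1-2^{-c\mu}$. Every hypothesis produced within $2^{c\mu}$ corrections has advantage at most $2^{-c\mu}$ in absolute value.*

**Proof.** We use $P_0$ and fix unused inputs to 0. By (1), $v_t$ is short for $t\le R$.

First let $p>n^{2/3}$, and put $m=\lfloor\min\{\sqrt p,n/3\}\rfloor=\Theta(\mu)$. It suffices to show that the training distribution is hard with probability $1-2^{-\Omega(m)}$. The claim then follows from Lemma 7, a union bound over $t\le R$, and Lemma 4. For $p=\infty$ we have already shown hardness. So let $Q$ be the empirical distribution of $p\ge m^2$ examples. Property (a) is immediate.

There are at most $(2R+1)^{3m}\le W^m\le2^{\kappa m^2}$ short vectors. By Lemma 3 and Hoeffding's inequality, each violates (b) with probability at most $e^{-2q^2p}$. A union bound proves (b).

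For (c), fix the $t\le\ell$ sample indices that make up $S_t$, repetitions allowed. For uniform pairs $(a,y)$, the components of $S_t$ are independent and identically distributed given the labels. By Lemma 5(iii) and (5), the probability in (c) has expectation at most $\beta^2$ over the sample. By Markov's inequality, (c) fails with probability at most $(\ell+1)\beta$.

For (d), fix $u$ and let $U$ be the probability in question, as a function of the sample. Then $\mathbb EU^m$ is the probability that $m$ independent $\ell$-tuples of indices all produce resonance at a high frequency. Reveal the tuples one by one, each followed by its examples. An index repeats an earlier one with conditional probability at most $m\ell/p\le2\eta$. By (5), a tuple contains at least $\ell/4$ repeats with conditional probability at most $\beta^2/2$.

Otherwise it contains $\ell/2$ indices that occur once in this tuple and in no earlier one. Their examples are independent of all others involved so far. Lemma 5(ii) and (5) bound the conditional probability of resonance at a high frequency by $\beta^2/2$. Thus $\mathbb EU^m\le\beta^{2m}$, and $\Pr[U>\beta]\le\beta^m$. A union bound over at most $W^m$ vectors $u$ proves (d).

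Now let $p\le n^{2/3}$, and put $m=\lfloor n/3\rfloor$ and $T=2^{c\mu}$. Within $T$ corrections, $v_A$ is a combination of the $p$ vectors $\chi a$ with integer coefficients between 0 and $T$. By Lemma 5(iii) and the density bound, some such combination is resonant with probability at most $(T+1)^p2^pe^{-c_1m}$. For small $c$ this is $2^{-\Omega(n)}$, and Lemma 4 applies. $\square$

**Corollary 1** *No Perceptron-like learning rule weakly PAC identifies the Boolean threshold functions in polynomial time.*

## 5 Weak on-line identification

Under $P_0$ the weight vector creeps along $w^*$, and the rule converges after $2^{O(m)}$ corrections. To delay this, we tie $w^*$ to much larger weights by means of rare examples. They are too rare to affect the advantage, but frequent enough to hold the core back. Write $u(F)=\sum_{i\in F}u_i$.

**Lemma 8** *For every $n'\ge8$ there are $J<n''\le n'$, sets $F_1,\dots,F_J\subseteq\{1,\dots,n''\}$, and $\xi\in\mathbb R^{n''}$ such that:*

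*(i) $\xi_1=1$, $\xi(F_j)=0$ for all $j$, and $\log|\xi|\ge\frac12n'\log n'-O(n')$;*

*(ii) for each $u\in\mathbb R^{n''}$ there is a real $\gamma$ with $|u-\gamma\xi|\le(n')^5\max_j|u(F_j)|$.*

**Proof.** For $r\ge2$ put $b=2^r-1$ and $M=2^{r-2}$. Let $H$ be the $b\times b$ zero-one matrix of inner products of the nonzero vectors of $\mathbb F_2^r$. Over the reals, $H^2$ has diagonal entries $2M$ and all other entries $M$. A *block* has variables $u_1,\dots,u_b,u'_1,\dots,u'_b$ and the equations

$$\sum_iu_i=0,\qquad u'_i+(Hu)_i=0\ \ (i\le b),\qquad u_{i+1}+(Hu')_i=0\ \ (i\le b-2).$$

Each left side is a sum of distinct variables and defines one set $F_j$. The first two groups imply $Hu'=-Mu$. Hence each value of $u_1$ extends to a unique solution, in which $u_{i+1}=Mu_i$ for $i\le b-2$.

Write $n'$ as a sum of distinct powers $2^{r+1}$ with $r\ge2$, plus a remainder below 8. Take one block for each power, and identify $u_{b-1}$ of each block with $u_1$ of the next. The variables $u_1,\dots,u_{b-1}$ of all blocks form a chain. Let $\xi$ be the solution whose first chain variable is 1. Its last chain variable has logarithm $\sum_r(2^r-3)(r-2)$. Since $\sum_r2^r(\log n'-r)=O(n')$, this proves (i).

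For (ii), let $\Gamma=\max_j|u(F_j)|$. Subtract a multiple of $\xi$ to make the last chain variable zero. The same elimination gives $|u_{i+1}-Mu_i|\le(1+b+M)\Gamma\le n'\Gamma$. Going backwards, all chain variables are at most $(n')^2\Gamma$ in absolute value. The first two groups of equations bound the other variables by $(n')^4\Gamma$. $\square$

Weights of the size in (i) go back to [Håstad, 1994] and [Alon and Vu, 1997], whose constructions also rest on Hadamard matrices. We have given a direct construction because we need the stability in (ii).

**Theorem 2** *There are constants $c,C>0$ with the following property. Let $n$ be sufficiently large and let $m$ be an integer with $C\log n\le m\le n/4$. There are a Boolean threshold function on $n$ inputs and a distribution $P$ such that, for every*

$$t\le n^{n-3m}\,2^{-Cn},$$

*the following holds with probability at least $1-2^{-cm}$. A Perceptron-like rule trained on-line on $P$ makes at least $t$ corrections, and the advantage of $v_t$ is at most $2^{-cm}$ in absolute value.*

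**Proof.** Apply Lemma 8 with $n'=n-3m$, and add $n''$ inputs to the core. Any remaining inputs are always 0. The target has the weight vector

$$\hat w=(w^*,-(N/2)\xi).$$

The first new input thus has the same weight as the leading digit of $s$.

To draw from $P$, draw an example from $P_0$ and set the new inputs to 0. With probability $\rho$, modify it according to a uniformly chosen *type* $j\in\{0,\dots,J\}$. For $j\ge1$, set the new inputs in $F_j$ to 1. For $j=0$, exchange the leading digit of $s$ with the first new input. In every case $\hat w\cdot x=y-1/2$.

The distribution of $(a,y)$ is unchanged and $2q(1-\rho)\ge q$, so $P$ is hard. The advantages of $v$ under $P$ and of $v^\circ$ under $P_0$ differ by at most $\rho$. By Lemmas 4 and 7, it suffices to prove that $\mathcal E_t$ fails with probability at most $2^{-n}$.

Let $D(v)$ be the distance of $v$ from $\mathbb R\hat w$. We first show that, whenever $v^\circ$ is short,

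$$P\big[\,v\text{ misclassifies }x\text{ and }|v\cdot x|\ge n^{-7}D(v)-1\,\big]\ge\rho/n^2.\tag{6}$$

Choose $\tau$ such that $u=v-\tau\hat w$ has its core part orthogonal to $w^*$. Then $|\tau|\le1$ and $|u^\circ|=d$, where $d=d(v^\circ)$. Let $u^+$ be the weights of $u$ on the new inputs. Let $\Gamma$ be the largest absolute value among

$$u^+_1,\ u^+(F_1),\ \dots,\ u^+(F_J),$$

which we associate with the types $0,\dots,J$.

Lemma 8 gives a $\gamma$ with $|u^+-\gamma\xi|\le n^5\Gamma$. Since $\xi_1=1$, we have $|\gamma|\le2n^5\Gamma$. Using $|w^*|\le N$, we obtain

$$D(v)\le|u+(2\gamma/N)\hat w|\le d+5n^5\Gamma.$$

If $\Gamma\le nd$, then $D(v)\le6n^6d$, and (6) follows from property (b). If $nd<\Gamma<2$, then $n^{-7}D(v)\le1$, and (6) again follows from (b).

Otherwise $\Gamma>nd$ and $\Gamma\ge2$. Consider examples of a type that attains $\Gamma$, with $s\ge N/2$, and with $\chi$ opposite in sign to the value associated with that type. By (4), they have probability $\Omega(\rho/(J+1))\ge\rho/n^2$. The new inputs contribute $-\Gamma$ to $\chi\,u\cdot x$, and the core contributes at most $\sqrt{n+1}\,d\le\Gamma/2$. Hence

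$$\chi\,v\cdot x\le-\Gamma/2+1/2\le-\Gamma/4\le-n^{-7}D(v).$$

This proves (6).

Each correction increases $\hat w\cdot v$ by exactly $1/2$. The projection of $v_j$ on $\mathbb R\hat w$ is therefore $\tau_j\hat w$ with $\tau_j=j/(2|\hat w|^2)$. For large $C$, Lemma 8(i) gives $t\le|\xi|^2$. Thus $\tau_j\le2/N^2$ for $j\le t$, and

$$|v_j^\circ|\le D(v_j)+1.\tag{7}$$

Put $\Delta_{j+1}=D(v_{j+1})$ on $\mathcal E_j$, and $\Delta_{j+1}=0$ otherwise. By (2) and (6), Lemma 6 applies without an exceptional event, with

$$A=n+3,\qquad h=n^{-7},\qquad r=\rho/n^2,\qquad\Delta^*=4(n+3)n^9W^{1/16}.$$

Since $m\ge C\log n$, we have $2\Delta^*+1\le R$ for large $C$. The core is always integral and has equal weights on the constant components. By (7), it can first cease to be short at a step $j\le t$ only if $\Delta_j\ge2\Delta^*$. As $t\le n^n$, the event $\mathcal E_t$ fails with probability at most

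$$n^n\cdot(20n^2/\rho)\,e^{-\Delta^*}\le2^{-n}.\qquad\square$$

The choices $m=\lfloor n/\log n\rfloor$ and $m=\lfloor\epsilon n/4\rfloor$ give the following.

**Corollary 2** *For suitable targets and distributions, on-line training behaves as follows.*

*(i) After any given number of corrections up to $n^n2^{-O(n)}$, the error is $1/2\pm2^{-\Omega(n/\log n)}$ with probability $1-2^{-\Omega(n/\log n)}$.*

*(ii) For each fixed $0<\epsilon<1$, after any given number of corrections up to $n^{(1-\epsilon)n}$, the error is $1/2\pm2^{-\Omega(n)}$ with probability $1-2^{-\Omega(n)}$.*

Since no run exceeds $(n+1)^{n+3}$ corrections, the number in (i) is optimal up to a factor $2^{O(n)}$.

## 6 Conclusions and open questions

Perceptron-like rules were known to be too slow for PAC identification. On randomly presented examples they are not even weak learners, and on fresh examples their failure can last nearly as long as the convergence theorem permits. By Proposition 1, some assumption on the order of the examples is necessary for such a result.

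We do not know whether Theorem 1 holds when the sample is traversed in a fixed cyclic order, or whether $\mu$ can be replaced by $n$ for samples smaller than $n^2$. Theorem 2 concerns each given step of an on-line run. It does not exclude rare hypotheses with noticeable advantage during a superexponentially long run. Its proof also relies on examples that a polynomial sample would usually miss.

Finally, we have assumed the zero initial vector and a fixed increment. It would be interesting to know whether masked labels also defeat varying increments, averaged hypotheses, or multiplicative rules such as Winnow.

## References

[Alon and Vu, 1997] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79:133–160, 1997.

[Baum, 1990] E. B. Baum. The Perceptron algorithm is fast for nonmalicious distributions. *Neural Computation*, 2:248–260, 1990.

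[Block and Levin, 1970] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society*, 26:229–235, 1970.

[Blum *et al.*, 1998] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22:35–52, 1998.

[Diakonikolas and Servedio, 2009] I. Diakonikolas and R. A. Servedio. Improved approximation of linear threshold functions. arXiv:0910.3719, 2009.

[Diakonikolas *et al.*, 2026] I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

[Goldmann *et al.*, 1992] M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2:277–300, 1992.

[Hajek, 1982] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.

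[Håstad, 1994] J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7:484–492, 1994.

[Impagliazzo and Naor, 1996] R. Impagliazzo and M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology*, 9:199–216, 1996.

[Kearns and Valiant, 1994] M. Kearns and L. G. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41:67–95, 1994.

[Maass, 1994] W. Maass. Perspectives of current research about the complexity of learning on neural nets. In *Theoretical Advances in Neural Computation and Learning*, pages 295–336. Kluwer, Boston, 1994.

[Novikoff, 1962] A. Novikoff. On convergence proofs for Perceptrons. In *Symposium on Mathematical Theory of Automata*, pages 615–622. Polytechnic Institute of Brooklyn, 1962.

[Schapire, 1990] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5:197–227, 1990.

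[Schmitt, 1996] M. Schmitt. Lower bounds on identification criteria for Perceptron-like learning rules. In *Proceedings of EMCSR'96*, volume 2, pages 1049–1054, Vienna, 1996.

[Schmitt, 1998] M. Schmitt. Identification criteria and lower bounds for Perceptron-like learning rules. *Neural Computation*, 10:235–250, 1998.

[Servedio, 2002] R. A. Servedio. Perceptron, Winnow, and PAC learning. *SIAM Journal on Computing*, 31:1358–1369, 2002.

[Sherstov, 2013] A. A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 33:73–96, 2013.

[Sherstov, 2019] A. A. Sherstov. The hardest halfspace. arXiv:1902.01765, 2019.
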